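# The Price of a Moving Threshold in Satisficing Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a satisficing bandit problem, any arm whose mean exceeds a given threshold is good enough, and the regret can be bounded independently of the horizon. Existing bounds of this kind keep the threshold fixed. We let it change in every round and determine the minimax regret up to universal constants. Suppose that there are $K$ arms, and that in all but $U$ rounds some arm clears its threshold by $\Delta$. If the arms share one threshold, the regret is of order $K/\Delta+\sqrt{KU}$, however the threshold moves. If each arm has its own threshold, chosen by an adaptive adversary, it is of order $K\log K/\Delta+\sqrt{KU\log K}$. Our main result concerns arm-specific thresholds that are fixed in advance, with at most $L$ distinct threshold vectors. Here the regret is of order $(K/\Delta)\log\min\{K,2+\log L\}+\sqrt{KU}$. The dependence on $L$ is thus doubly logarithmic, which is exponentially smaller than what a union bound gives. None of the algorithms needs to know $\Delta$, $U$ or the horizon.

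## 1 Introduction

A learner who competes with the best arm of a stochastic bandit has to explore forever. A learner who only needs a mean reward above a known threshold $S$ can eventually stop, and its regret stays bounded whenever some arm exceeds $S$ (Michel et al., 2023).

Rouyer et al. (2024) studied how this guarantee depends on the position of the threshold. They showed that arms close to $S$ are a real source of difficulty. They also proposed `uncertain-UCB`, whose exploration is driven by the number of *uncertain rounds* instead of the elapsed time. These are the rounds in which the arm played cannot be certified as sufficient.

In the applications that motivate their work, the threshold rarely stays in one position. Budgets differ from job to job, and the charge that a vehicle needs differs from day to day. If service providers quote new prices for each job, then every provider has its own moving threshold. A moving threshold can sit next to each arm in turn, can cross an arm arbitrarily often, and can sometimes be out of reach. Does time-independent regret survive, and at what price?

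We answer this question up to universal constants. Suppose that in all but $U$ rounds, some arm exceeds its threshold by at least $\Delta$. Over an unbounded horizon, the minimax regret has the following order (Theorems 3.1 and 4.2).

| Thresholds | Minimax regret |
|---|---|
| Common to all arms, possibly adaptive | $\dfrac K\Delta+\sqrt{KU}$ |
| Arm-specific, fixed in advance, at most $L$ distinct vectors | $\dfrac K\Delta\log\min\{K,\,2+\log L\}+\sqrt{KU}$ |
| Arm-specific, adaptive | $\dfrac{K\log K}\Delta+\sqrt{KU\log K}$ |

The first row says that moving a common threshold is free, and that $U$ takes the place of the horizon in the classical rate $\sqrt{KT}$. It interpolates between satisficing ($U=0$) and optimizing ($U=T$).

The second row is our main contribution. Take $U=0$. Running one fixed-threshold algorithm per vector would cost a factor $L$. Confidence bounds that hold simultaneously for one good arm per vector would cost a factor $\log\min\{K,L\}$. The true price is only $\log\log L$, and it stops growing at $\log K$. For $L=K$, oblivious and adaptive thresholds therefore cost $\log\log K$ and $\log K$ respectively (Remark 3.3). The lower bound of the second row holds even if the learner sees the whole schedule beforehand, whereas the upper bound sees the thresholds one round at a time.

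The doubly logarithmic bound comes from comparing two posteriors. A first layer of cheap tests overlooks all the good arms of a round only if there are $O(\log L)$ of them. A second layer then plays an arm whose posterior probability of being good is not much smaller than it was given the first layer alone. We show that this arm is rarely one that its own fresh samples reject. Minimax duality turns this Bayesian statement into a worst-case guarantee.

### 1.1 Related Literature

Bounded regret with a known optimal mean or a known threshold was obtained by Bubeck et al. (2013), Garivier et al. (2019), Hüyük & Tekin (2021) and Michel et al. (2023). Rouyer et al. (2024), whose work later appeared at ICML 2026, focus on unbalanced gaps. Feng et al. (2025) remove the dependence on the gaps of the insufficient arms, and prove an $\Omega(K/\Delta)$ lower bound that their algorithm nearly matches. All these results concern a fixed threshold.

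Zhang et al. (2026) let the means change without notice. They show that threshold crossings at unknown times can force regret $\Omega(\log T)$. They recover constant regret when some arm is always sufficient and no arm crosses the threshold downwards. In our model the changes are observed, and neither assumption is needed. Thresholds that change in every round appear in Abernethy et al. (2016), where they apply to realized rewards. Arm-specific thresholds also resemble the changing availability of sleeping bandits (Kleinberg et al., 2010). The regret bounds of those two works grow with the horizon.

We borrow several ideas. Counting only uncertain rounds comes from Rouyer et al. (2024), and restarting at finer and finer accuracy is used by Feng et al. (2025). Our index is in the spirit of MOSS (Audibert & Bubeck, 2009), and subroutines that may decline to answer go back at least to Li et al. (2008). Proving regret bounds through minimax duality follows Bubeck et al. (2015) and Lattimore & Szepesvári (2019). Our hard instance is modelled on the noisy computation of threshold functions (Feige et al., 1994).

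## 2 Problem Setting and Notation

There are $K\ge2$ arms. Arm $i$ gives i.i.d. rewards in $[0,1]$ with unknown mean $\mu_i$. In round $t=1,\dots,T$, the learner sees a threshold vector $S_t\in[0,1]^K$, plays an arm $i(t)$ and observes its reward. The *shortfall* of arm $i$ in round $t$ is $(S_{t,i}-\mu_i)_+$, and the regret is the avoidable shortfall:

$$R_T:=\mathbb E\sum_{t=1}^T\Big[(S_{t,i(t)}-\mu_{i(t)})_+-\min_j\,(S_{t,j}-\mu_j)_+\Big].\tag{1}$$

**Remark 2.1.** Suppose that all thresholds equal a constant $S$. If $S\le\max_i\mu_i$, then (1) is the satisficing pseudo-regret of Michel et al. (2023). Otherwise it is the standard pseudo-regret.

The *margin* of round $t$ is $\gamma_t:=\max_i(\mu_i-S_{t,i})$, and $i^*(t)$ is the smallest maximizer. A round is *$\Delta$-tight* if $\gamma_t<\Delta$. This includes the rounds in which no arm is sufficient. We make no assumption on how close the other arms are to their thresholds.

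**Definition 2.2.** We consider three classes of adversaries, all of which know the reward distributions.

- An *adaptive* adversary may choose $S_t$ using the past actions and rewards.
- A *common-threshold* adversary is an adaptive adversary with $S_{t,1}=\dots=S_{t,K}$ for all $t$.
- An *$L$-oblivious* adversary fixes $S_1,\dots,S_T$ before the game, using at most $L$ distinct vectors. It may switch between them arbitrarily often.

We write $V_{\rm ad}$, $V_{\rm com}$ and $V_L$ for the corresponding values of $\inf\sup R_T$. The infimum is over algorithms. The supremum is over horizons, reward distributions and adversaries of the class for which, almost surely, at most $U$ rounds are $\Delta$-tight.

Logarithms are natural, and $c,C$ denote positive universal constants that may change from line to line. Each subroutine of an algorithm uses only the rewards of its own plays. We may therefore assume that it reads them from its own independent *table* of i.i.d. rewards for each arm. We write $\hat\mu_{i,n}$ for the mean of the first $n$ entries for arm $i$.

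## 3 Lower Bounds for Moving Thresholds

**Theorem 3.1.** *For all $K\ge2$, $0<\Delta\le1/4$ and integers $U\ge0$, $L\ge1$,*

$$V_{\rm com}\ge c\Big(\frac K\Delta+\sqrt{KU}\Big),\qquad V_{\rm ad}\ge c\Big(\frac{K\log K}\Delta+\sqrt{KU\log K}\Big),$$

$$V_L\ge c\Big(\frac K\Delta\log\min\{K,2+\log L\}+\sqrt{KU}\Big).$$

*The bound on $V_L$ holds even if the learner is given all thresholds in advance.*

The proof uses one random problem. Fix an integer $1\le m\le K/2$ and $0<\varepsilon\le1/4$. Form $2m$ disjoint blocks of $\lfloor K/(2m)\rfloor$ arms each. Choose $m$ blocks uniformly at random, and one arm uniformly in each of them. These arms form the set $G$ of *good* arms and are Bernoulli with mean $1/2+\varepsilon$. All other arms are *bad* and are Bernoulli with mean $1/2-\varepsilon$. Set

$$n:=\Big\lfloor\frac{\log(2m)}{24\varepsilon^2}\Big\rfloor,\qquad J:=\Big\lceil\frac K{16}\Big\rceil,$$

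and call an arm *saturated* once it has been played $n+1$ times.

**Lemma 3.2.** *Suppose that the thresholds are determined by the past actions, through a rule that does not depend on $G$. For any algorithm, the following event $\mathcal E$ has probability at least $c$: some good arm $g$ stays unsaturated as long as fewer than $J$ bad arms are saturated.*

*Proof.* Let $P_+$ and $P_-$ be the laws of the first $n$ rewards of a good and of a bad arm. Let $\mathcal A$ be the set of strings in $\{0,1\}^n$ with at least $n(1/2-\varepsilon)-\sqrt n$ ones. Chebyshev's inequality gives $P_-(\mathcal A)\ge1/2$. Since $\log\frac{1+2\varepsilon}{1-2\varepsilon}\le8\varepsilon$, every $x\in\mathcal A$ satisfies

$$\frac{P_+(x)}{P_-(x)}\ge e^{-8\varepsilon(2n\varepsilon+2\sqrt n)}\ge e^{-24n\varepsilon^2-8}\ge\frac{e^{-8}}{2m}.$$

With $P_0:=P_-(\cdot\mid\mathcal A)$ and $\theta:=e^{-8}/(4m)$, we get $P_-\ge P_0/2$ and $P_+\ge\theta P_0$.

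We can therefore generate the first $n$ rewards as follows. Independently, *mask* each bad arm with probability $1/2$ and each good arm with probability $\theta$. Masked arms draw their first $n$ rewards from $P_0$. The other arms draw them from the corresponding residual law.

If some good arm is masked, choose $g$ uniformly among the masked good arms. Let $\mathcal C$ be the set of masked arms in the $m+1$ blocks that contain no arm of $G\setminus\{g\}$.

The arm $g$ exists with probability at least $1-e^{-m\theta}$, which is a universal constant. The $m$ blocks without a good arm contain at least $K/4$ arms. Independently, with probability at least $1/2$, at least half of them are masked. In that case $\lfloor|\mathcal C|/2\rfloor\ge(|\mathcal C|-1)/2\ge K/16$. Hence, with probability at least $c$, the arm $g$ exists and $|\mathcal C|\ge2J$.

Now condition on $G\setminus\{g\}$, the set of masked arms, the first $n$ rewards of every arm, and the learner's random seed. Every candidate for $g$ in $\mathcal C$ gives the same prior probability of $G$, the same number of masked good arms, and the same set of unmasked good arms. So $g$ is conditionally uniform on $\mathcal C$.

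Consider a ghost run that uses the same rewards as the real run, except that the rewards of $g$ after the $n$-th are drawn with mean $1/2-\varepsilon$. The ghost run is conditionally independent of $g$. The two runs choose the same arms up to and including the round in which $g$ becomes saturated.

Let $D$ consist of the first $J$ arms of $\mathcal C$ that become saturated in the ghost run, or of all of them if there are fewer. If $|\mathcal C|\ge2J$, then $g\notin D$ with conditional probability at least $1/2$. When $g\notin D$, the event $\mathcal E$ holds. □

*Proof of Theorem 3.1.* It suffices to obtain each of the two terms of each bound separately.

*The terms in $\Delta$.* Take $\varepsilon=\Delta$. For each set of $m-1$ blocks, form the vector with threshold $1$ on these blocks and $1/2$ elsewhere. Present each of these $\binom{2m}{m-1}$ vectors for $2J(n+1)$ rounds. This schedule does not depend on $G$. The good arms lie in $m$ different blocks, so every round has margin $\Delta$.

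On $\mathcal E$ there are two cases. If $J$ bad arms become saturated, the total shortfall is at least $J(n+1)\Delta$. Otherwise, $g$ is played at most $n$ times. One of the vectors puts threshold $1$ on the blocks of all the other good arms. While this vector is presented, every arm other than $g$ has shortfall at least $\Delta$, so the total is again at least $J(n+1)\Delta$. Thus some $G$ gives

$$R_T\ge cJ(n+1)\Delta\ge c\,\frac{K\log(2m)}\Delta.$$

For $V_{\rm com}$ take $m=1$, for which all thresholds equal $1/2$. For $V_{\rm ad}$ take $m=\lfloor K/2\rfloor$. For $V_L$ take $m=\max\{1,\lfloor\min\{K/2,\log_4L\}\rfloor\}$. Then $\binom{2m}{m-1}\le L$ and $\min\{K,2+\log L\}\le5m\le(2m)^3$.

*The term $\sqrt{KU}$.* If $U<K$, this term is dominated by $K/\Delta$. Otherwise take $T=U$ and all thresholds equal to $1$, so that (1) is the standard pseudo-regret. For $T\ge K$, every algorithm has pseudo-regret at least $c\sqrt{KT}$ on some Bernoulli problem (Auer et al., 2002).

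*The term $\sqrt{KU\log K}$.* By the previous step we may assume $K\ge32$ and $U\ge1$. Take $m=\lfloor K/32\rfloor\le J/2$ and $\varepsilon=\sqrt{K\log(2m)/U}$. If $\varepsilon>1/4$, the term is dominated by $K\log K/\Delta$. Otherwise take $T=J(n+1)\le U$. Give threshold $1$ to the saturated arms and $1/2$ to the others.

At the start of each round, fewer than $J$ arms are saturated. So on $\mathcal E$, the arm $g$ has zero shortfall throughout. At most $m(n+1)\le T/2$ rounds are spent on unsaturated good arms, and every other round costs at least $\varepsilon$. Thus some $G$ gives $R_T\ge c\varepsilon T\ge c\sqrt{KU\log K}$. □

**Remark 3.3.** For $K\ge32$, run the last construction with $\varepsilon=\Delta$, and set all thresholds to $0$ if every good arm becomes saturated. This change has no effect on $\mathcal E$, and now no round is $\Delta$-tight. So an adaptive adversary forces regret $cK\log K/\Delta$ with at most $K$ distinct vectors.

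## 4 Matching Upper Bounds

### 4.1 The Algorithm

For an accuracy $\delta\in(0,1]$ and a confidence parameter $h\ge1$, define the *$(\delta,h)$-index* of arm $i$ after $n$ samples by

$$u_i(n):=\hat\mu_{i,n}+r(n),\qquad r(n):=\delta\Big(\frac h{n\delta^2}\Big)^{2/3},\qquad u_i(0):=\infty.\tag{2}$$

The index does not depend on the time. We write $u_i$ for its current value.

The algorithm is built around a *filter*. This is a subroutine that sees $S_t$ and then either plays an arm or declines the round. Declined rounds take the role of the uncertain rounds of Rouyer et al. (2024).

**Definition 4.1.** A filter is *$(\delta,B,\kappa)$-reliable* for a class of adversaries if, for all reward distributions, horizons and adversaries in the class:

1. its expected total shortfall in the rounds that it plays is at most $K\kappa/\delta$;
2. if almost surely at most $B/2$ rounds are $4\delta$-tight, then it declines $B$ or more rounds with probability at most $1/4$.

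The simplest example is the *$(\delta,h)$-index filter*. It plays the first arm with $u_i\ge S_{t,i}+2\delta$, and declines if there is none.

> **Algorithm 1: `filter-UCB`**
>
> **Input:** parameters $\kappa\ge h_0\ge1$ and a family of filters.
>
> **for** phases $j=0,1,2,\dots$ **do**
>
> 1. Set $\delta_j=2^{-j}$, $B_j=\lceil K\kappa^2/(h_0\delta_j^2)\rceil$ and $\varepsilon_j=\sqrt{Kh_0/B_j}$.
> 2. Start a fresh $(\delta_j,B_j,\kappa)$-reliable filter, and a fresh *fallback* that keeps $(\varepsilon_j,h_0)$-indices $u_i$.
> 3. Offer each round to the filter. If it declines, the fallback plays $\operatorname{argmax}_i(u_i-S_{t,i})$.
> 4. End the phase once the fallback has played $B_j$ rounds.
>
> **end for**

**Theorem 4.2.** *For each class of adversaries, there are inputs to Algorithm 1, depending only on $K$ and (in the oblivious case) on $L$, such that the following holds. For all $T$, $\Delta\in(0,1]$ and $U\ge0$, if almost surely at most $U$ rounds are $\Delta$-tight, then*

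$$R_T\le C\cdot\begin{cases}\dfrac K\Delta+\sqrt{KU}&\text{for common thresholds,}\\[2mm]\dfrac K\Delta\log\min\{K,2+\log L\}+\sqrt{KU}&\text{for }L\text{-oblivious thresholds,}\\[2mm]\dfrac{K\log K}\Delta+\sqrt{KU\log K}&\text{for adaptive thresholds.}\end{cases}$$

The guarantee holds for all pairs $(\Delta,U)$ at once, so one may use the best pair for the schedule at hand. The first and third bounds use the index filter and take $O(K)$ operations per round. The proof is in Appendix B.

### 4.2 A Filter for Oblivious Thresholds

The second bound rests on the following result.

**Theorem 4.3.** *For all $K$, $L$, $B$ and $\delta=2^{-j}$, there is a randomized filter that is $(\delta,B,C\log(2+\log L))$-reliable for $L$-oblivious adversaries.*

This filter can only afford to test each arm at an error level of $1/\mathrm{polylog}(L)$. At that level, many good arms may look bad, and each of them may be the only sufficient arm in some round. The filter has to find them again without retesting all the arms that really are bad. Appendix B shows that the thresholds and rewards observed so far contain enough information to do so.

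## 5 Discussion

Time-independent satisficing regret does not require a fixed threshold. With a common threshold, only the margin and the number of tight rounds matter. With arm-specific thresholds, the learner can be forced to find many good arms. The resulting price is $\log K$ against an adaptive adversary, and it builds up only doubly logarithmically against an oblivious one.

The filter of Theorem 4.3 is obtained by duality and needs an upper bound on $L$. We do not know whether it can be implemented in polynomial time, and we regard this as the main open question. Our bounds are minimax and their constants are not optimized. It also remains to determine the optimal dependence on the individual gaps.

## A Useful Results

For the $(\delta,h)$-index built from a given table, define the *deficit* $Z_i:=\sup_n(\mu_i-u_i(n))_+$.

**Proposition A.1.** *Let $\delta\in(0,1]$ and $h\ge1$.*

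1. *For all $z\ge1$,*
$$\mathbb P\big[\exists n\ge1:\ |\hat\mu_{i,n}-\mu_i|>\max\{r(n),z^2\delta\}\big]\le12e^{-hz}.$$
*In particular, $\mathbb P[Z_i>z^2\delta]\le12e^{-hz}$.*
2. *If $I$ is a fixed nonempty set of arms and $h\ge5+\log|I|$, then $\mathbb P[\max_{i\in I}Z_i>\delta]\le1/8$ and $\mathbb E\max_{i\in I}Z_i\le2\delta$.*
3. *Let $W_i:=\sum_{n\ge1}(\hat\mu_{i,n}-\mu_i-\delta)_+$, which does not depend on $h$. Then $\mathbb EW_i\le1/(2\delta)$ and*
$$\sum_{n\ge0}\min\{1,(u_i(n)-\mu_i-2\delta)_+\}\le\frac{4h}\delta+W_i.\tag{3}$$
*In particular, if a subroutine plays arm $i$ only when $u_i\ge S_{t,i}+2\delta$, then its total shortfall on that arm is at most $4h/\delta+W_i$.*

*Proof.* By Hoeffding's lemma, the processes $\exp(\pm4yn(\hat\mu_{i,n}-\mu_i)-2ny^2)$ are supermartingales. The maximal inequality gives, for all real $s,y>0$,

$$\mathbb P[\exists n\ge s:\ |\hat\mu_{i,n}-\mu_i|\ge y]\le2e^{-2sy^2}.$$

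Put $s_0=h/(\delta^2z^3)$, so that $r(s_0)=z^2\delta$. Apply the inequality with $s=s_02^{-k-1}$ and $y=z^2\delta\,2^{2k/3}$ for $k=0,1,\dots$. The case $k=0$ covers all $n\ge s_0/2$. The case $k\ge1$ covers $s\le n<2s$, where $r(n)\ge y$. As $2^{k/3}\ge1+k/5$ and $hz\ge1$, the total probability is at most

$$2\sum_{k\ge0}e^{-hz2^{k/3}}\le2e^{-hz}\sum_{k\ge0}e^{-k/5}\le12e^{-hz}.$$

For the second part, a union bound gives $\mathbb P[\max_{i\in I}Z_i>z^2\delta]\le12e^{-5z}$ for $z\ge1$. It remains to note that $12e^{-5}\le1/8$ and $\int_1^\infty24ze^{-5z}\,dz\le1$.

For the third part, the left side of (3) is at most $1+\sum_{n\ge1}(r(n)-\delta)_++W_i$. The middle sum is at most $\int_0^{h/\delta^2}r(x)\,dx=3h/\delta$. Finally,

$$\mathbb EW_i\le\int_\delta^\infty\sum_{n\ge1}e^{-2ny^2}\,dy\le\int_\delta^\infty\frac{dy}{2y^2}=\frac1{2\delta}.\qquad\square$$

We also use the following case of the minimax theorem (Sion, 1958).

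**Proposition A.2.** *Let $X$ be a finite set, $E$ any set, and $f:X\times E\to\mathbb R$ bounded. Suppose that for every finitely supported distribution on $E$, some $x\in X$ satisfies $\mathbb E_ef(x,e)\le v$. Then some distribution on $X$ satisfies $\mathbb E_xf(x,e)\le v$ for all $e\in E$.*

## B Analysis of the `filter-UCB` Algorithm

We state three lemmas, derive the theorems from them, and then prove the lemmas. The first two concern the index filter and the fallback.

**Lemma B.1.** *For every $B\ge1$, the $(\delta,h)$-index filter is $(\delta,B,5h)$-reliable for common-threshold adversaries if $h=5$, and for adaptive adversaries if $h=5+\log K$.*

**Lemma B.2.** *Let $h_0=5$ for common-threshold and oblivious adversaries, and $h_0=5+\log K$ for adaptive ones. Given the history at the start of phase $j$, the expected regret of the fallback in that phase is at most $9\sqrt{Kh_0B_j}$.*

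The third is a Bayesian form of Theorem 4.3. Fix $K$, $L$, $B$ and $\delta=2^{-j}$, and set

$$\lambda:=2+\log L.$$

An *environment* of length $T$ consists of $K$ Bernoulli arms and thresholds $S_1,\dots,S_T$ with entries in $\delta\mathbb Z\cap[0,1]$, using at most $L$ distinct vectors. Arm $i$ is *strong* in round $t$ if $\mu_i\ge S_{t,i}+3\delta$. A filter *errs* if at least $B/2$ of the first (at most) $B$ rounds that it declines have a strong arm.

**Lemma B.3.** *There is a universal constant $C_0$ with the following property. For every $T$ and every finitely supported prior on environments of length $T$, some deterministic filter has expected total shortfall at most $C_0K\log(\lambda)/\delta$ and errs with probability at most $1/8$. Both quantities are averaged over the prior.*

*Proof of Theorem 4.3.* For a filter $F$ and an environment $e$, put

$$f(F,e):=\frac{\delta\;\mathbb E[\text{total shortfall of }F\text{ in }e]}{8C_0K\log\lambda}+\mathbb P[F\text{ errs in }e].$$

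For a fixed length $T$ there are finitely many deterministic filters. By Lemma B.3 and Proposition A.2, some mixture of them has $f\le1/4$ on every environment of length $T$. By conditioning on the history, we can write this mixture as a rule that maps each history to a distribution on $[K]\cup\{\text{decline}\}$.

To remove the dependence on $T$, consider such rules on the countable set of all finite histories. They form a compact space in the product topology, and $f(\cdot,e)$ is continuous for each $e$. So the rules with $f\le1/4$ on all environments of length $T$ form a nonempty closed set. These sets decrease with $T$, because any environment can be extended by repeating its last vector, and this cannot decrease $f$. Hence one rule $F$ lies in all of them. In every environment, it has expected total shortfall at most $2C_0K\log(\lambda)/\delta$ and errs with probability at most $1/4$.

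For a general problem, run $F$ after rounding the thresholds up to $\delta\mathbb Z$ and replacing each reward $x$ by a Bernoulli$(x)$ variable. The means are unchanged. Rounding can only increase shortfalls, and it does not increase the number of distinct vectors. This gives the first condition of Definition 4.1.

A round that is not $4\delta$-tight has a strong arm after rounding. So if at most $B/2$ rounds are $4\delta$-tight and $F$ declines $B$ rounds, then $F$ errs. This gives the second condition. □

*Proof of Theorem 4.2.* Choose $h_0$ as in Lemma B.2. For common and adaptive thresholds, use the filters of Lemma B.1 with $\kappa=5h_0$. For oblivious thresholds, use the filter of Theorem 4.3 or the index filter with $h=5+\log K$, whichever has the smaller $\kappa$. In this case we may take $5\le\kappa\le C\log\min\{K,2+\log L\}$.

Since $\kappa\ge h_0$, we have $\varepsilon_j\le1$ and $B_j\le2K\kappa^2/(h_0\delta_j^2)$. Given the history at its start, phase $j$ therefore has expected regret at most

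$$K\kappa/\delta_j+9\sqrt{Kh_0B_j}\le14K\kappa\,2^j.$$

Let $j^*$ be the least $j$ with $4\delta_j\le\Delta$ and $B_j\ge2U$. By minimality,

$$2^{j^*}\le\max\Big\{\frac8\Delta,\ \frac3\kappa\sqrt{\frac{h_0U}K}\Big\}.$$

By the second condition of Definition 4.1, each phase $j\ge j^*$ that starts is completed with conditional probability at most $1/4$. So phase $j^*+k$ starts with probability at most $4^{-k}$. Summing over the phases,

$$R_T\le14K\kappa\,2^{j^*}\Big(2+\sum_{k\ge1}2^{-k}\Big)\le336\,\frac{K\kappa}\Delta+126\sqrt{Kh_0U}.\qquad\square$$

### B.1 Proofs of the Lemmas

#### B.1.1 The Index Filter and the Fallback

*Proof of Lemma B.1.* The first condition follows from Proposition A.1(3). For the second, suppose that a round with $\gamma_t\ge4\delta$ is declined. Then $i=i^*(t)$ satisfies $u_i<S_{t,i}+2\delta<\mu_i-\delta$, so $Z_i>\delta$. For common thresholds, $i^*(t)$ is one fixed arm, and in general it lies in $[K]$. In both cases, Proposition A.1(2) shows that with probability at least $7/8$, only $4\delta$-tight rounds are declined. There are fewer than $B$ of these. □

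*Proof of Lemma B.2.* Write $\varepsilon=\varepsilon_j$ and $B=B_j$. Suppose that the fallback plays $i$ in round $t$, and let $i^*=i^*(t)$. The regret of the round is at most $1$, and at most $(\mu_{i^*}-S_{t,i^*})-(\mu_i-S_{t,i})$. Since $u_i-S_{t,i}\ge u_{i^*}-S_{t,i^*}$, it is at most

$$Z_{i^*}+2\varepsilon+\min\{1,(u_i-\mu_i-2\varepsilon)_+\},$$

where the deficits refer to the fallback's table. By (3), the last term sums to at most $5Kh_0/\varepsilon$ in expectation.

The first term sums to at most $2\varepsilon B$ in expectation. For common and adaptive thresholds, this is Proposition A.1(2) with $|I|=1$ and $|I|=K$. For oblivious thresholds, the declined rounds are determined by the schedule and the filter, so they are independent of the fallback's table. We can then apply $\mathbb EZ_i\le2\varepsilon$ in each of them.

The total is at most $4\varepsilon B+5Kh_0/\varepsilon=9\sqrt{Kh_0B}$. □

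#### B.1.2 Comparing Two Posteriors

*Proof of Lemma B.3.* The filter has two layers. Their tables are independent given the environment.

**The first layer.** This is the $(\delta,5)$-index filter. Until we turn to the shortfall, $\hat\mu_{i,n}$, $r$, $u_i$ and $Z_i$ refer to this layer. A round that it declines is *passed* to the second layer. The behaviour of the first layer depends only on the environment and on its own table.

Every strong arm in a passed round satisfies

$$u_i<S_{t,i}+2\delta\le\mu_i-\delta,\tag{4}$$

so $Z_i>\delta$. Given the environment, the events $\{Z_i>\delta\}$ are independent, and each has probability at most $1/8$. Let $M$ be the largest number of strong arms in a passed round, or $0$ if no round is passed. A union bound over the distinct vectors gives $\mathbb P[M\ge k]\le Le^{-k}$, and therefore

$$\mathbb EM\le1+\log L\le\lambda.\tag{5}$$

**Eligible arms.** Let $n_\lambda$ be the least integer $n\ge1$ with $r(n)\le\lambda^2\delta$, and put $a_i:=\hat\mu_{i,n_\lambda}$. Call arm $i$ *eligible* in round $t$ if the round is passed, the first layer has played $i$ at least $n_\lambda$ times, and $|S_{t,i}-a_i|\le3\lambda^2\delta$.

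For each distinct vector that has a strong arm, designate one such arm as a function of the environment. Let $\mathcal D$ be the event that all designated arms satisfy $|\hat\mu_{i,n}-\mu_i|\le\max\{r(n),\lambda^2\delta\}$ for all $n\ge1$. By Proposition A.1(1),

$$\mathbb P[\mathcal D^c]\le12Le^{-5\lambda}\le1/32.$$

On $\mathcal D$, the designated arm of a passed round is eligible. Indeed, $u_i(n)\ge\mu_i$ for $n<n_\lambda$, so (4) implies that the arm has at least $n_\lambda$ samples. Then

$$\mu_i\ge S_{t,i}>u_i-2\delta\ge\mu_i-(\lambda^2+2)\delta\qquad\text{and}\qquad|a_i-\mu_i|\le\lambda^2\delta.$$

As $\lambda\ge2$, these give $|S_{t,i}-a_i|\le3\lambda^2\delta$.

**The second layer.** Let $\mathcal G_t$ be generated by $S_1,\dots,S_t$ and the rewards seen by the first layer before round $t$. Let $\mathcal F_t\supseteq\mathcal G_t$ also contain the rewards seen by the second layer before round $t$. Eligibility in round $t$ is $\mathcal G_t$-measurable. Define

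$$A_{t,i}:=\{i\text{ is eligible and strong in round }t\},$$

$$q_{t,i}:=\mathbb P[A_{t,i}\mid\mathcal G_t],\qquad p_{t,i}:=\mathbb P[A_{t,i}\mid\mathcal F_t].$$

Put $\Lambda:=64\cdot33\,\lambda$. In a passed round, the second layer plays the first arm with

$$p_{t,i}\ge\frac{q_{t,i}+1/K}\Lambda,\tag{6}$$

and the filter declines if there is none. This defines a deterministic filter by induction on $t$, with arbitrary choices on histories of probability zero.

**The probability of error.** We have $\sum_iq_{t,i}\le\mathbb E[M\mid\mathcal G_t]$, and the right side is a nonnegative martingale. Let $\mathcal H_t:=\{\sum_iq_{t,i}\le32\lambda\}$. By (5) and the maximal inequality, all the events $\mathcal H_t$ hold except with probability $1/32$.

If round $t$ is declined and $\mathcal H_t$ holds, then (6) fails for every arm, and so

$$\mathbb P\Big[\bigcup_iA_{t,i}\ \Big|\ \mathcal F_t\Big]\le\sum_ip_{t,i}\le\frac{32\lambda+1}\Lambda\le\frac1{64}.$$

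Let $N$ count the rounds $t$ among the first $B$ declined ones for which both $\mathcal H_t$ and $\bigcup_iA_{t,i}$ hold. Being among the first $B$ declined rounds is $\mathcal F_t$-measurable. Hence $\mathbb EN\le B/64$ and $\mathbb P[N\ge B/2]\le1/32$.

If $\mathcal D$ and all the $\mathcal H_t$ hold and the filter errs, then $N\ge B/2$. So the filter errs with probability at most $3/32\le1/8$.

**A change of measure.** By Proposition A.1(3), the first layer has expected total shortfall at most $25K/\delta$. To analyse the second layer, fix an integer $h\ge1$. Let $v_i^h$ be the current $(\delta,h)$-index built from the second layer's table, and let $Z_i^h$ be its deficit. Let $\tau_{i,h}$ be the first round in which the second layer plays arm $i$ although $v_i^h<S_{t,i}+2\delta$, or $\infty$ if there is none. Then $\{\tau_{i,h}=t\}\in\mathcal F_t$, and (6) holds on this event. Hence

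$$\mathbb P[\tau_{i,h}=t]\le\Lambda\,\mathbb E\Big[\mathbb I[\tau_{i,h}=t]\,\frac{p_{t,i}}{q_{t,i}+1/K}\Big]=\Lambda\,\mathbb E\Big[\mathbb I[\tau_{i,h}=t]\,\frac{\mathbb I[A_{t,i}]}{q_{t,i}+1/K}\Big].$$

On $\{\tau_{i,h}=t\}\cap A_{t,i}$ we have $v_i^h<\mu_i-\delta$, so $Z_i^h>\delta$. Define

$$Y_i:=\max_{t\le T}\frac{\mathbb I[A_{t,i}]}{q_{t,i}+1/K}.$$

Because the thresholds are oblivious, $Y_i$ is a function of the environment and the first layer's table. Given these, the second layer's table is still i.i.d. Summing over $t$ and applying Proposition A.1(1) conditionally, we obtain

$$\mathbb P[\tau_{i,h}<\infty]\le\Lambda\,\mathbb E\big[Y_i\,\mathbb I[Z_i^h>\delta]\big]\le12\Lambda e^{-h}\,\mathbb EY_i.\tag{7}$$

**Bounding $\mathbb EY_i$.** Put $Q:=\lceil7\lambda^2\rceil$. Let $x_{i,1}<\dots<x_{i,Q}$ be the $Q$ smallest points of $\delta\mathbb Z$ that are at least $a_i-3\lambda^2\delta$. Whenever arm $i$ is eligible, its threshold is one of these points. Let $Y_{i,k}$ be the maximum that defines $Y_i$, restricted to the rounds with $S_{t,i}=x_{i,k}$ and equal to $0$ if there are none. Then $Y_i\le\sum_kY_{i,k}$ and $Y_{i,k}\le K$.

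Fix $y>0$. Let $\sigma$ be the first round in which $i$ is eligible, $S_{t,i}=x_{i,k}$ and $q_{t,i}\le1/y$. This is a stopping time for $(\mathcal G_t)$, since $a_i$ has been observed once $i$ is eligible.

Suppose that $Y_{i,k}\ge y$. Then $\sigma\le T$ and $\mu_i\ge x_{i,k}+3\delta$. The threshold of arm $i$ in round $\sigma$ is also $x_{i,k}$, so $A_{\sigma,i}$ holds. Therefore

$$\mathbb P[Y_{i,k}\ge y]\le\sum_{t\le T}\mathbb E\big[\mathbb I[\sigma=t]\,q_{t,i}\big]\le\frac1y.$$

With $\pi_{i,k}:=\mathbb P[Y_{i,k}>0]$, this gives

$$\mathbb EY_{i,k}\le\int_0^K\min\{\pi_{i,k},1/y\}\,dy\le1+\log(1+K\pi_{i,k}).$$

Every pair $(i,k)$ with $Y_{i,k}>0$ comes from a strong arm $i$ of a vector that is passed at least once. The vector and the arm determine $k$. So there are at most $LM$ such pairs, and (5) gives $\sum_{i,k}\pi_{i,k}\le L\lambda$. Jensen's inequality over the $KQ$ pairs now yields

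$$\sum_i\mathbb EY_i\le KQ\big(1+\log(1+L\lambda/Q)\big)\le KQ\big(1+\log(1+L)\big)\le KQ\lambda.\tag{8}$$

**The shortfall of the second layer.** Let $H_i$ be the least integer $h\ge1$ with $\tau_{i,h}=\infty$. It exists because $T$ is finite and the index tends to infinity with $h$. Put $\Gamma:=12\Lambda Q\lambda\le C\lambda^4$. By (7) and (8),

$$\frac1K\sum_i\mathbb EH_i\le1+\sum_{h\ge1}\min\{1,\Gamma e^{-h}\}\le2+\log\Gamma\le C\log\lambda.$$

Every play of arm $i$ by the second layer satisfies $v_i^{H_i}\ge S_{t,i}+2\delta$. Inequality (3) holds pathwise for every $h$, so we may use it with $h=H_i$. The expected total shortfall of the second layer is therefore at most

$$\sum_i\Big(\frac{4\,\mathbb EH_i}\delta+\frac1{2\delta}\Big)\le\frac{CK\log\lambda}\delta.$$

Adding the shortfall of the first layer finishes the proof. □
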